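# A Short Proof of Corruption-Robust Regret Bounds for Nonlinear Contextual Bandits and Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye, Xiong, Gu and Zhang showed that uncertainty-weighted regression achieves regret $\tilde{\mathcal O}(\sqrt{Td\ln N}+\zeta d)$ in contextual bandits. Here $T$ is the number of rounds, $\zeta$ the total corruption, $d$ the eluder dimension and $N$ a covering number. The hard part of their proof is to bound a sum of weighted uncertainties. We bound it by treating the weights as sampling probabilities: sample the rounds at random, delete those that depend on earlier samples, and an eluder sequence remains. This argument works for arbitrary weights and needs no dyadic levels, bins or case analysis. It yields a short, self-contained proof of the bandit theorem. It also yields their bound for episodic MDPs, once the MDP algorithm is corrected. An example shows that the printed version can have linear regret.

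## 1 Introduction

This paper concerns contextual bandits and episodic Markov decision processes (MDPs) whose feedback is corrupted by an adversary with total budget $\zeta$. The aim is a regret bound in which $\zeta$ is added to the $\sqrt T$ term instead of multiplying it. He et al. (2022) achieved this for linear bandits by giving uncertain samples less weight in the regression. Ye, Xiong, Gu and Zhang (2023), cited below as [YXGZ], extended the method to classes of bounded eluder dimension.

The obstacle in that extension is that the eluder dimension is defined by unweighted sums. To return to unweighted sums, [YXGZ] sort the rounds into dyadic levels and locate $\zeta$ on a matching grid. They then prove, in two cases, that the weights within a level are comparable. Finally, they distribute each level greedily among bins of independent points.

We use instead the fact that a weighted sum is the expectation of an unweighted sum over a random subset. Our contributions are as follows.

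- We bound the sum of weighted uncertainties using Markov's inequality and one double integral (Lemma 5.2). Unlike Lemma 5.1 of [YXGZ], this bound does not depend on how the weights are chosen.
- For contextual bandits, we prove the regret bound of [YXGZ] for their algorithm (Theorem 4.1), with their parameters whenever $\zeta\ge1$. For smaller $\zeta$ we cap their covering scale at $1/T$. Without a cap the statement is false (Appendix C.1).
- For MDPs, we prove their regret bound for a corrected algorithm (Theorem 4.2). The printed algorithm nests its confidence sets while the regression target moves, and this can cause linear regret (Appendix C.2).

### 1.1 Related Work

The usual way to bound uncertainties by the eluder dimension is the pigeonhole argument of Russo and Van Roy (2013), which distributes points among independent subsequences. Besides [YXGZ], the closest results to Lemma 5.2 are Theorem B.3 of Zhao et al. (2024) and Lemmas D.5–D.6 of Jia et al. (2024). Both allow general weights, and both combine the pigeonhole argument with a decomposition into scales. Pedramfar and Ravanbakhsh (2026, Lemma 7) also use scales and blocks in the unweighted case. Thus the novelty of Lemma 5.2 lies in its proof.

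Sampling followed by deletion is the classical alteration argument for independent sets in graphs (Alon and Spencer, 2016, Chapter 3). We know of no earlier use of it for eluder bounds. Wang et al. (2020) also subsample data, but there an eluder bound is an input to the analysis of the sampler.

The other ingredients are known. The supermartingale for least squares follows Russo and Van Roy (2013), written in the offset form of Liang et al. (2015). Controlling the corruption term through nested confidence sets is the idea of [YXGZ]. For MDPs we use the pairwise uncertainty of Agarwal et al. (2023) and the self-bounding inequality that Ye, Yang, Gu and Zhang (2023) use offline. The regret decomposition for MDPs is as in Jin et al. (2020).

## 2 Preliminaries

**Notations.** We write $z=(x,a)$, $f(x)=\max_a f(x,a)$, $p\wedge q=\min(p,q)$ and $p_+=\max(p,0)$. The set of differences of members of $\mathcal F$ is $\mathcal F-\mathcal F$. Given points $z_s$, weights $w_s\in[0,1]$ and $\lambda>0$, put
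$$
\|g\|_t^2=\sum_{s<t}w_s\,g(z_s)^2,\qquad 
U_t(\mathcal G,z)=\sup_{g\in\mathcal G}\frac{|g(z)|}{\sqrt{\lambda+\|g\|_t^2}} .
$$
Our $w_s$ is $1/\sigma_s^2$ in [YXGZ]. For MDPs, $\|\cdot\|_{t,h}$ and $U_t^h$ are formed from the points and weights of step $h$. The optimizers used by the algorithms are assumed to exist and to be measurable.

A random variable $\epsilon$ is $\eta$-sub-Gaussian if $\mathbb E e^{\theta\epsilon}\le e^{\theta^2\eta^2/2}$ for all real $\theta$. We use three textbook facts.

- *Ville's inequality.* A nonnegative supermartingale starting at $1$ ever reaches $1/\delta$ with probability at most $\delta$.
- *Hoeffding's lemma.* A centered variable lying in an interval of length $2$ is $1$-sub-Gaussian.
- *Azuma's inequality.* A sum of $n$ adapted, conditionally $1$-sub-Gaussian variables exceeds $\sqrt{2n\ln(1/\delta)}$ with probability at most $\delta$.

### 2.1 Nonlinear Contextual Bandits with Corruption

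The learner knows a class $\mathcal F$ of functions $\mathcal X\times\mathcal A\to[-1,1]$. In round $t$ it sees $x_t$, chooses $a_t$ and receives
$$
r_t=f_b(z_t)+c_t+\epsilon_t,\qquad f_b\in\mathcal F,\qquad \sum_{t=1}^T|c_t|\le\zeta .
$$
The corruption $c_t$ may depend on the action. Given the earlier rounds and $z_t$, the noise $\epsilon_t$ is $\eta$-sub-Gaussian, where $\eta\ge1$ without loss of generality. The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\,[f_b(x_t)-f_b(z_t)].$$

Definition 2.1 of [YXGZ] is the case $c_t=(f_*-f_b)(z_t)$, with the budget imposed on every sequence and the regret measured by $f_*$. Applying the budget to the played actions and to the optimal ones shows that their regret is at most $\mathrm{Reg}(T)+2\zeta$.

### 2.2 Nonlinear MDPs with Corruption

There are $T$ episodes of length $H$. The MDP of episode $t$ may depend on the earlier episodes. Rewards are nonnegative and sum to at most $1$ along every trajectory, so all value functions lie in $[0,1]$. The Bellman operator of episode $t$ is
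$$(\mathcal T_t^hv)(z)=\mathbb E\big[r^h+v(x^{h+1})\mid z^h=z\big].$$
Let $V_{t,*}^h$ and $Q_{t,*}^h$ be the optimal values of episode $t$, and let $V^h_{t,\pi}$ be the value of a policy $\pi$. The regret is $\mathrm{Reg}(T)=\sum_t(V_{t,*}^1-V_{t,\pi_t}^1)(x_t^1)$.

For $h<H$, let $\mathcal I^h$ be the set of functions $\mathcal X\times\mathcal A\to[0,1]$. Let $\mathcal I^H=\{0\}$.

**Assumption 2.1.** The functions in each class $\mathcal F^h$ take values in $[0,2]$. There are fixed maps $\mathcal T_b^h:\mathcal I^h\to\mathcal F^h$, $1$-Lipschitz in $\|\cdot\|_\infty$, such that for every $h$,
$$
\sum_{t=1}^T\zeta_t^h\le\zeta,\qquad\text{where}\quad \zeta_t^h=\sup_{v\in\mathcal I^h}\|\mathcal T_t^hv-\mathcal T_b^hv\|_\infty .
$$

This is weaker than Definition 2.4 and Assumption 2.5 of [YXGZ]. Remark 4.3 explains why we weaken them.

### 2.3 Eluder Dimension and Covering Number

**Definition 2.2** (Russo and Van Roy, 2013). Points $z_1,\dots,z_n$ form an *eluder sequence at scale $\varepsilon$* if, for each $i$, some $g\in\mathcal F-\mathcal F$ satisfies
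$$\sum_{j<i}g(z_j)^2\le\varepsilon^2<g(z_i)^2 .$$
The eluder dimension $\dim_E(\mathcal F,\varepsilon)$ is the greatest length of an eluder sequence at any scale $\varepsilon'\ge\varepsilon$.

The covering number $N(\gamma,\mathcal F)$ is the least size of a $\gamma$-cover of $\mathcal F$ in $\|\cdot\|_\infty$. We clip covers to the range of the class. As is implicit in [YXGZ], eluder dimensions are rounded up to $1$. The number $N$ in our theorems is at least $2$, since otherwise the weights are undefined.

## 3 Algorithms

Both algorithms have parameters $\lambda,\alpha,\beta>0$. We read $\alpha/0$ as $\infty$.

### 3.1 Bandits with General Function Approximation

**Algorithm 1** (CR-Eluder-UCB of [YXGZ]). Let $\mathcal F_0=\mathcal F$. In round $t$:

1. Let $\hat f_t$ minimize $\sum_{s<t}w_s(f(z_s)-r_s)^2$ over $f\in\mathcal F_{t-1}$.
2. Let $\mathcal F_t=\{f\in\mathcal F_{t-1}:\|f-\hat f_t\|_t\le\beta\}$.
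3. Let $(f_t,a_t)$ maximize $f(x_t,a)$ over $\mathcal F_t\times\mathcal A$, and play $a_t$.
4. Set $u_t=U_t(\mathcal F_t-\hat f_t,z_t)$ and $w_t=1\wedge(\alpha/u_t)$.

### 3.2 MDPs with General Function Approximation

**Algorithm 2** (CR-LSVI-UCB, corrected). In episode $t$, let $f_t^{H+1}=0$. For $h=H,\dots,1$:

1. Let $\hat f_t^h$ minimize $\sum_{s<t}w_s^h\big(f(z_s^h)-r_s^h-f_t^{h+1}(x_s^{h+1})\big)^2$ over $f\in\mathcal F^h$.
2. Let $\mathcal F_t^h=\{f\in\mathcal F^h:\lambda+\|f-\hat f_t^h\|_{t,h}^2\le\beta^2\}$.
3. Let $b_t^h=U_t^h(\mathcal F_t^h-\hat f_t^h,\cdot)$ and $f_t^h=1\wedge(\hat f_t^h+\beta b_t^h)$.

Play the greedy policy $\pi_t$ of $(f_t^h)_h$. Then set $u_t^h=U_t^h(\mathcal F^h-\mathcal F^h,z_t^h)$ and $w_t^h=1\wedge(\alpha/u_t^h)$.

The *printed version* in [YXGZ] differs in two ways. It has $\mathcal F_{t-1}^h$ in place of $\mathcal F^h$ in lines 1 and 2, and it takes $u_t^h=b_t^h(z_t^h)$.

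As in [YXGZ], we assume that every bonus $b_t^h$ belongs to a fixed class $\mathcal B^h$ of nonnegative functions. We put $\mathcal F^{H+1}=\mathcal B^{H+1}=\{0\}$.

## 4 Main Results

Fix $\zeta>0$ and $\delta\in(0,1)$. With $N$ and $d$ as specified in each theorem, set
$$
\lambda=\ln N,\qquad \alpha=\sqrt\lambda/\zeta,\qquad D=11\,d\ln^2(8T).
$$

### 4.1 Bandits with General Function Approximation

**Theorem 4.1.** Let $\gamma\in(0,1]$, $N=N(\gamma,\mathcal F)$ and $d=\dim_E(\mathcal F,\sqrt{\lambda/T})$. If $\beta\ge16\eta\sqrt{\ln(2N/\delta)+\gamma T}$, then with probability at least $1-\delta$, Algorithm 1 satisfies
$$
\mathrm{Reg}(T)\le3\beta\big(\sqrt{TD}+\zeta D/\sqrt\lambda\big).
$$

**Interpretation.** [YXGZ] treat $\eta$ as a constant and take
$$\gamma=\frac1{T\zeta},\qquad \beta=c_\beta\Big(\alpha\zeta+\sqrt{\ln(N/\delta)}+\big(\eta^2\ln(2/\delta)\big)^{1/4}\Big).$$
For $\zeta\ge1$ we have $\gamma T\le1$, so this radius is admissible with $c_\beta=32\eta$. Since $\beta=\mathcal O(\sqrt{\lambda\ln(2/\delta)})$, we obtain their Theorem 4.1:
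$$
\mathrm{Reg}(T)+2\zeta=\tilde{\mathcal O}\big(\sqrt{Td\ln N}+\zeta d\big).
$$
For $\zeta<1$ the same conclusion holds with $\gamma=1/T$. A term of order $\sqrt{\gamma T}$ also appears in the radius that their own proof requires (their Lemma B.2).

### 4.2 MDPs with General Function Approximation

**Theorem 4.2.** Under Assumption 2.1, let $\gamma>0$ and
$$
N=\max_hN\big(\tfrac\gamma T,\mathcal F^h\big)\,N\big(\tfrac\gamma T,\mathcal F^{h+1}\big)\,N\big(\tfrac\gamma T,\mathcal B^{h+1}\big),\qquad d=\sum_{h=1}^H\dim_E\big(\mathcal F^h,\sqrt{\lambda/T}\big).
$$
If $\beta\ge6\sqrt{\ln(2HN/\delta)}+96\gamma$, then with probability at least $1-\delta$, Algorithm 2 satisfies
$$
\mathrm{Reg}(T)\le3\beta\big(\sqrt{THD}+\zeta D/\sqrt\lambda\big).
$$

**Interpretation.** [YXGZ] take $\beta=c_\beta(\alpha\zeta+\sqrt{\ln(HN/\delta)})$ and $\gamma=1/(T\beta\zeta)$. This $\gamma$ is at most $1$ when $\zeta\ge1/T$, and otherwise we cap it at $1$. Their radius is then admissible for a large absolute constant $c_\beta$. We obtain the bound of their Theorem 4.2:
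$$\mathrm{Reg}(T)=\tilde{\mathcal O}\big(\sqrt{THd\ln N}+\zeta d\big).$$

**Remark 4.3.** Read literally, [YXGZ] require $\mathcal T_b^hv\le1$ for every $[0,1]$-valued $v$ at every step, including the last. Taking $v\equiv1$ then gives $\mathbb E[r^h\mid z]\le\zeta_t^h$. So every algorithm has regret at most $H\zeta\le d\zeta$, and their theorem holds trivially. Assumption 2.1 removes this degeneracy. Once it is removed, even at the last step only, the printed algorithm fails (Appendix C.2).

### 4.3 Unknown Corruption Level

Both theorems use $\zeta$ only as an upper bound on the corruption. If the algorithms are tuned with a guess $\bar\zeta\ge\zeta$, the bounds therefore hold with $\bar\zeta$ in place of $\zeta$. If $\bar\zeta<\zeta$, the regret is $\mathcal O(T)$ by boundedness. This gives the guarantee of Theorem 4.3 of [YXGZ].

## 5 Proof Outline and Key Lemmas

We keep the three steps of [YXGZ]. This section proves the two lemmas common to both theorems, and Appendices A and B apply them.

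**Step I: Regret under optimism.** While the confidence sets contain the uncorrupted regression function, optimism bounds the regret in terms of $\beta\sum_tu_t$.

**Step II: Confidence radius.** Define
$$M_t(g,\epsilon)=\sum_{s<t}w_s\big(4g(z_s)\epsilon_s-g(z_s)^2\big).$$

**Lemma 5.1.** Let $w_s\in[0,1]$.

(a) Let $y_s=f^\circ(z_s)+c_s+\epsilon_s$ with $\sum_s|c_s|\le\zeta$. Suppose $\sum_{s<t}w_s(f(z_s)-y_s)^2$ is no larger at $f=\hat f$ than at $f=f^\circ$. Then $g=\hat f-f^\circ$ satisfies
$$
\|g\|_t^2\le M_t(g,\epsilon)+4\zeta\max_{s<t}w_s|g(z_s)| .
$$

(b) Suppose $(z_s,w_s)$ is predictable, and $\epsilon_s$ is adapted and conditionally $\eta$-sub-Gaussian. For each fixed $g$, with probability at least $1-\delta$, we have $M_t(g,\epsilon)\le8\eta^2\ln(1/\delta)$ for all $t$.

*Proof.* (a) Expanding the two losses gives $\|g\|_t^2\le2\sum_{s<t}w_sg(z_s)(\epsilon_s+c_s)$. Double this inequality and subtract $\|g\|_t^2$.

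(b) The $s$-th factor of $\exp(M_t/(8\eta^2))$ has conditional mean at most $\exp\big((w_s^2-w_s)g(z_s)^2/(8\eta^2)\big)\le1$. Apply Ville's inequality. ∎

**Step III: The sum of uncertainties.**

**Lemma 5.2.** Let $\mathcal F$ take values in an interval of length $2$. Let $\lambda\ge1/2$, $d=\dim_E(\mathcal F,\sqrt{\lambda/T})$ and $D=11d\ln^2(8T)$. For any points $z_t$, weights $w_t\in[0,1]$ and numbers $0\le u_t\le U_t(\mathcal F-\mathcal F,z_t)$,
$$
\sum_{t=1}^Tw_tu_t^2\le D. \tag{1}
$$
If moreover $w_t=1\wedge(\alpha/u_t)$, then
$$
\sum_{t=1}^Tu_t\le\sqrt{TD}+D/\alpha. \tag{2}
$$

*Proof.* Choose any $g_1,\dots,g_T\in\mathcal F-\mathcal F$, and put
$$A_t=g_t(z_t)^2\le4\le8\lambda,\qquad B_t=\lambda+\|g_t\|_t^2\ge\lambda .$$
Since the $g_t$ are arbitrary, (1) follows once we show $\sum_tw_tA_t/B_t\le D$.

*Sample and delete.* Fix $A\in[\lambda/T,8\lambda]$ and $B\in[\lambda,8\lambda T]$. Let $I=\{t:A_t>A,\ B_t\le B\}$ and $p=A/(8B)\le1$. Form a random set $S$ by including each $t\in I$ independently with probability $pw_t$. Say that $t\in S$ *survives* if
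$$
\sum_{s\in S,\ s<t}g_t(z_s)^2\le A .
$$
The survivors, in order, form an eluder sequence at scale $\sqrt A$. So there are at most $d$ of them.

For $t\in I$, the displayed sum is independent of the event $t\in S$, and its mean is at most $pB_t\le A/8$. By Markov's inequality, $t$ is sampled and survives with probability at least $\frac78pw_t$. Hence $\frac78p\sum_{t\in I}w_t\le d$, which gives
$$
\sum_{t=1}^Tw_t\,\mathbf 1\{A_t>A,\ B_t\le B\}\le\frac{10\,dB}{A}. \tag{3}
$$

*Integrate.* Integrating (3) against $\mathrm dA\,\mathrm dB/B^2$ over the two ranges gives
$$
\sum_{t=1}^Tw_t\Big(A_t-\frac\lambda T\Big)_+\Big(\frac1{B_t}-\frac1{8\lambda T}\Big)_+\le10\,d\ln^2(8T).
$$
The product of the two brackets is at least
$$\frac{A_t}{B_t}-\frac{\lambda}{TB_t}-\frac{A_t}{8\lambda T}\ \ge\ \frac{A_t}{B_t}-\frac2T .$$
Thus $\sum_tw_tA_t/B_t\le2+10d\ln^2(8T)\le D$, proving (1).

For (2), the inequality $1/w_t\le1+u_t/\alpha$ gives $u_t\le w_tu_t+w_tu_t^2/\alpha$. Sum over $t$, apply Cauchy–Schwarz to the first term, and use (1). ∎

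## 6 Conclusions

Reading the regression weights as sampling probabilities connects weighted regression directly to the definition of the eluder dimension. The additive dependence on $\zeta$ then comes from two elementary inequalities. The first, $w_tu_t\le\alpha$, limits the effect of corruption on the estimate. The second, $u_t\le w_tu_t+w_tu_t^2/\alpha$, limits the cost of down-weighting. Since (1) holds for all weights in $[0,1]$, it may also shorten analyses of variance-weighted regression.

## A Proof for Contextual Bandits

We prove Theorem 4.1. By the definitions of $u_t$ and $\mathcal F_t$, and since $\lambda\le\beta^2$,
$$
|f(z_t)-f'(z_t)|\le2\sqrt{\lambda+\beta^2}\,u_t\le3\beta u_t\qquad\text{for all }f,f'\in\mathcal F_t. \tag{4}
$$

**Step I: Regret under optimism.** If $f_b\in\mathcal F_t$, then $f_b(x_t)\le f_t(z_t)$. By (4), the regret in round $t$ is at most $3\beta u_t$.

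**Step II: Confidence radius.** Apply Lemma 5.1(b) to $f'-f_b$ for each $f'$ in a minimal $\gamma$-cover of $\mathcal F$. With probability at least $1-\delta/2$,
$$M_t(f'-f_b,\epsilon)\le8\eta^2\ln(2N/\delta)\qquad\text{for all such }f'\text{ and all }t .$$
The conditional mean of $e^{|\epsilon_s|/\eta}$ is at most $2e^{1/2}\le e^2$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_{s\le T}|\epsilon_s|\le\eta\big(2T+\ln(2/\delta)\big).$$

Assume both events. Replacing $f\in\mathcal F$ by its nearest cover point changes $M_t(f-f_b,\epsilon)$ by at most $4\gamma\sum_{s\le T}(|\epsilon_s|+1)$. Since $\gamma\le1\le\eta$, every $f\in\mathcal F$ and $t\le T$ satisfy
$$
M_t(f-f_b,\epsilon)\le12\eta^2\big(\ln(2N/\delta)+\gamma T\big)\le\beta^2/4 .
$$

We now show by induction that $f_b\in\mathcal F_t$. This holds for $t=0$. Suppose $f_b\in\mathcal F_{t-1}$, and let $g=\hat f_t-f_b$. For every $s<t$, both $\hat f_t$ and $f_b$ lie in $\mathcal F_s$, so (4) gives $w_s|g(z_s)|\le3\beta w_su_s\le3\alpha\beta$. By Lemma 5.1(a) and $\alpha\zeta=\sqrt\lambda\le\beta/16$,
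$$
\|g\|_t^2\le\beta^2/4+12\alpha\zeta\beta\le\beta^2 .
$$
Hence $f_b\in\mathcal F_t$.

**Step III: The sum of uncertainties.** By Steps I and II and (2),
$$\mathrm{Reg}(T)\le3\beta\sum_{t=1}^Tu_t\le3\beta\big(\sqrt{TD}+\zeta D/\sqrt\lambda\big).\qquad∎$$

## B Proof for the MDP Case

We prove Theorem 4.2.

**Step I: Regret under optimism.** Suppose that $\mathcal T_b^hf_t^{h+1}\in\mathcal F_t^h$ for all $t$ and $h$. Then $|\hat f_t^h-\mathcal T_b^hf_t^{h+1}|\le\beta b_t^h$ pointwise, so
$$
\big(1\wedge\mathcal T_t^hf_t^{h+1}\big)-\zeta_t^h\ \le\ f_t^h\ \le\ \mathcal T_t^hf_t^{h+1}+2\beta b_t^h+\zeta_t^h. \tag{5}
$$
The operator $\mathcal T_t^h$ is monotone and $Q_{t,*}^h\le1$. Backward induction with the left inequality therefore gives $Q_{t,*}^h\le f_t^h+\sum_{j\ge h}\zeta_t^j$. Writing $\Delta_t^h=f_t^h(x_t^h)-V_{t,\pi_t}^h(x_t^h)\in[-1,1]$, we get
$$\mathrm{Reg}(T)\le H\zeta+\sum_t\Delta_t^1 .$$

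The policy $\pi_t$ is greedy and $b_t^h(z_t^h)\le u_t^h$. So the right inequality in (5) gives
$$
\Delta_t^h\le2\beta u_t^h+\zeta_t^h+\mathbb E\big[\Delta_t^{h+1}\mid\text{history up to }z_t^h\big],\qquad \Delta_t^{H+1}=0. \tag{6}
$$
Sum (6) over $t$ and $h$, and apply Azuma's inequality to the differences $\mathbb E[\Delta_t^{h+1}\mid\cdot\,]-\Delta_t^{h+1}$. Outside an event of probability at most $\delta/2$,
$$
\mathrm{Reg}(T)\le2\beta\sum_{t,h}u_t^h+2H\zeta+\sqrt{2TH\ln(2/\delta)}. \tag{7}
$$

**Step II: Confidence radius.** Put $L=\ln(2HN/\delta)$ and $\rho=\gamma/T$. Fix $h$, and form $M_t$ from the data of step $h$. For $v\in\mathcal I^h$, let
$$
\epsilon_s(v)=r_s^h+v(x_s^{h+1})-(\mathcal T_s^hv)(z_s^h)\in[-2,2].
$$
For fixed $v$, this is conditionally $1$-sub-Gaussian by Hoeffding's lemma.

Let $(f',f'',b')$ range over minimal $\rho$-covers of $\mathcal F^h$, $\mathcal F^{h+1}$ and $\mathcal B^{h+1}$. Put $v'=1\wedge(f''+\beta b')$ and $g'=f'-\mathcal T_b^hv'$. By Lemma 5.1(b) and a union bound, with probability at least $1-\delta/2$,
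$$M_t(g',\epsilon(v'))\le8L\qquad\text{for all }h,\text{ all triples and all }t .$$

Assume this event. Let $v=f_t^{h+1}$ and $g=\hat f_t^h-\mathcal T_b^hv$. Choose the triple nearest to $(\hat f_t^h,\hat f_t^{h+1},b_t^{h+1})$, reading the last two entries as $0$ if $h=H$. Then $\|v-v'\|_\infty\le(1+\beta)\rho$. Since $\mathcal T_b^h$ is $1$-Lipschitz and $\beta\ge2$,
$$\|g-g'\|_\infty\le2\beta\rho,\qquad|\epsilon_s(v)-\epsilon_s(v')|\le3\beta\rho .$$
On $[-2,2]^2$, the partial derivatives of $(p,q)\mapsto4pq-p^2$ are at most $12$ and $8$ in absolute value. Hence $M_t(g,\epsilon(v))\le8L+48\beta\gamma$.

Let $R=\sqrt{\lambda+\|g\|_{t,h}^2}$. Since $g\in\mathcal F^h-\mathcal F^h$, we have $w_s^h|g(z_s^h)|\le w_s^hu_s^hR\le\alpha R$ for all $s<t$. Apply Lemma 5.1(a) with $f^\circ=\mathcal T_b^hv$ and $c_s=(\mathcal T_s^hv-\mathcal T_b^hv)(z_s^h)$. Using $\alpha\zeta=\sqrt\lambda\le\sqrt L$, we get
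$$
R^2\le9L+48\beta\gamma+4\sqrt L\,R\le17L+48\beta\gamma+R^2/2 .
$$
Thus $R^2\le34L+96\beta\gamma\le\beta^2$, which says that $\mathcal T_b^hf_t^{h+1}\in\mathcal F_t^h$.

**Step III: The sum of uncertainties.** Apply (2) at each step, and then Cauchy–Schwarz over $h$:
$$\sum_{t,h}u_t^h\le\sqrt{THD}+\zeta D/\sqrt\lambda .$$
The last two terms of (7) are at most $\beta\zeta D/\sqrt\lambda$ and $\beta\sqrt{THD}$, respectively. The theorem follows. ∎

**Remark B.1.** A footnote in [YXGZ] describes a variant of the model. There, $\mathcal T_b^h$ is the Bellman operator of an uncorrupted MDP, regret is measured in that MDP, and $\zeta_t^h$ bounds the corruption only at the visited pair $z_t^h$. The proof covers this variant too. Step II uses only visited pairs, and (5) holds for $\mathcal T_b^h$ with no corruption term. In (6), replacing $\mathcal T_b^h$ by $\mathcal T_t^h$ at $z_t^h$, for both $f_t^{h+1}$ and the policy's value function, costs $2\zeta_t^h$. So (7) is unchanged.

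## C Why the Printed Statements Need Correction

The proofs above do not use this appendix. Throughout, $\delta$ and $c_\beta$ are fixed and $T$ is large.

### C.1 The Covering Scale for Small Corruption

Let $\zeta=T^{-1/3}$, so that the uncapped scale is $\gamma=T^{-2/3}$, and put $\Delta=\sqrt\gamma$. Take contexts $x_t=t$, two actions, no actual corruption, and independent uniform noise $\epsilon_t\in\{\pm1\}$.

Every member of $\mathcal F$ equals $\Delta/2$ at action 2. The class consists of $f_b$, with $f_b(\cdot,1)=0$, and all functions with $f(x,1)\in\{\Delta-\gamma,\Delta+\gamma\}$ for every $x$. Then $N=2$, and all weights equal $1$. At scales above $2\gamma$, only the differences $\pm(f-f_b)$ can witness independence, which gives $d\le2$. The uncapped statement would therefore give regret $\tilde{\mathcal O}(\sqrt T)$.

Let $f^\sharp\in\mathcal F$ be given by $f^\sharp(t,1)=\Delta+\gamma\epsilon_t$. Action 1 is played as long as $f^\sharp\in\mathcal F_t$. After $n$ such plays, no function is eliminated if $n\le n_0=\beta^2/(4\Delta^2)$.

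Now let $n>n_0$ and $S_n=\sum_{s\le n}\epsilon_s$. Among the functions other than $f_b$, the loss is minimized exactly by those that agree with $f^\sharp$ on the data. The loss of $f_b$ minus that of $f^\sharp$ equals $(1-\gamma)(n\Delta^2+2\Delta S_n)$. So $f^\sharp$ is retained if $S_n>-n\Delta/2$.

By Ville's inequality for $\exp(-\Delta S_n/2-n\Delta^2/8)$, this holds for all $n>n_0$ with probability at least $1-e^{-\beta^2/32}$. That probability exceeds $\delta$ when $\delta$ is small. On this event the regret is $T\Delta/2=T^{2/3}/2$.

### C.2 Nested Confidence Sets in MDPs

The proof of Lemma C.3 in [YXGZ] treats $\hat f_t^h$ as a least-squares estimate of $\mathcal T_b^hf_\tau^{h+1}$ for every $\tau\ge t$, although it is fitted only for $\tau=t$. The next example shows that the gap cannot be closed for the printed algorithm.

**Proposition C.1.** There is an uncorrupted MDP with $H=2$ that satisfies Assumption 2.1 with $[0,1]$-valued classes, $d=\mathcal O(1)$ and $\ln N=\mathcal O(\ln T)$, on which the printed algorithm tuned for $\zeta=1$ has regret $T/2-\mathcal O(\ln T)$.

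*Proof.* There are two states, *bad* and *good*, and $17$ actions. Step 1 pays nothing. At that step, action 1 leads to *bad* and every other action leads to *good*. Step 2 pays $0$ in *bad* and $1/2$ in *good*.

Let $\mathcal F^1$ consist of the functions equal to $p$ at action 1 and to $q$ at the other actions, with $(p,q)\in[0,1]^2$. Let $\mathcal F^2$ consist of the functions that equal $1/2$ in *good* and are $\{0,1\}$-valued in *bad*. Let $\mathcal B^h$ consist of all $[0,1]$-valued functions. Assumption 2.1 holds with no corruption.

The domain is finite, so $d=\mathcal O(1)$, and both $\lambda$ and $\beta^2$ are $\mathcal O(\ln T)$. All weights equal $1$, because $b_t^h\le1/\sqrt\lambda\le1\le\alpha$. We may assume $\beta^2\ge\lambda$, since otherwise the confidence sets are empty. Note that $f_t^h\ge1\wedge f$ for every $f\in\mathcal F_t^h$.

Put $k=\lfloor\beta^2-\lambda\rfloor+1$. Let $n$ and $n'$ count the visits to *bad* and *good* at step 2 before episode $t$.

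*The values at step 2.* The true reward function $f^\circ$ fits the data exactly. By induction,
$$\mathcal F_t^2=\{f\in\mathcal F^2:\lambda+\|f-f^\circ\|_{t,2}^2\le\beta^2\}.$$
We always have $f_t^2(\textit{good})=1/2$. While $n<17k$, some action has been tried at most $k-1$ times in *bad*. Raising $f^\circ$ to $1$ there gives a member of $\mathcal F_t^2$, so $f_t^2(\textit{bad})=1$.

*At step 1, the value of action 1 always exceeds $3/4$.* While $n<17k$, the pair $(1,1/2)$ fits the labels exactly. By induction,
$$
\mathcal F_t^1=\{(p,q):\lambda+n(p-1)^2+n'(q-1/2)^2\le\beta^2\},
$$
and action 1 has value $1$. When $n=17k-1\ge16k$, every member satisfies $16k(1-p)^2<k$, so $p>3/4$. By nesting, every later estimate also has $p>3/4$.

*The other actions are abandoned.* Their labels are always $1/2$. We claim that each $\mathcal F_t^1$ is convex and invariant under $q\mapsto1-q$. Suppose this holds at time $t-1$. If $n'\ge1$, the minimizer has $q=1/2$, so the new constraint is symmetric. If $n'=0$, the new constraint does not involve $q$. This proves the claim by induction.

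Hence, for $n'\ge1$, the other actions have value at most $1/2+\beta/\sqrt{n'}$. Once $n'\ge16\beta^2$ this is at most $3/4$, and they are never played again. The regret is therefore at least $(T-16\beta^2-1)/2$. ∎
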